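# Optimal scenario bounds for single-index stochastic optimization with a budget constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bugg and Aswani showed that Sample Average Approximation solves a Lipschitz single-index problem with bounded data and an $\ell_1$ constraint to accuracy $\delta$ using $O(\delta^{-2}\log p)$ random samples, where $p$ is the dimension. We ask how much can be gained by designing the scenarios and their probabilities. The designer knows the entire problem and need only leave deterministic data unchanged. We determine, up to absolute constants, the best worst-case optimality gap achievable with $n$ scenarios, for all sufficiently large $p$ and all $n\le 2^p$. If $p\ge(\log n)^\gamma$ for a fixed $\gamma>2$, no design improves the order of the random sampling bound. If $\log_2 n\le p\le(\log n)^{2+o(1)}$, a design does improve it. Our hard instances have a nonconvex cost and a finite feasible set. For smooth convex costs, we determine the optimal uniform error in the objective.

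**Keywords:** Sample average approximation; Scenario generation; Lower bounds; Discrepancy

## 1. Introduction

We study stochastic optimization problems with a single-index cost and a budget constraint,

$$\min_{x\in\mathcal S}\Big\{F_P(x):=\int g(\xi^{\mathsf T}x)\,dP(\xi)\Big\},\qquad \mathcal S\subseteq\mathbb B:=\{x\in\mathbb R^p:\|x\|_1\le1\}. \tag{1}$$

Here $P$ is a known distribution on $[-1,1]^p$, the set $\mathcal S$ is nonempty and compact, and the continuous function $g:\mathbb R\to\mathbb R$ is 1-Lipschitz on $[-1,1]$. Other budgets, data bounds and Lipschitz constants reduce to this case by scaling.

A *scenario set of size $n$* is a probability measure $Q$ on $\mathbb R^p$ with at most $n$ atoms. It yields an approximate solution $\hat x\in\arg\min_{x\in\mathcal S}F_Q(x)$, whose *gap* is $F_P(\hat x)-\min_{\mathcal S}F_P$. Sample Average Approximation (SAA) takes $Q$ to be the empirical measure of an i.i.d. sample from $P$.

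### 1.1. Scenario bounds

Bugg and Aswani [5, Proposition 4] proved that, at any fixed confidence level, the gap of SAA for (1) is at most of order

$$\sqrt{\frac{\log 2p}{n}}. \tag{2}$$

Their motivation is that each scenario is computationally expensive. Since $P$ is known, however, the scenarios need not be random. One could use quasi-Monte Carlo points, moment matching [10], scenario reduction [17], or scenarios tailored to the cost [8]. We ask whether any such method improves (2).

We call $Q$ *admissible* if each coordinate of $\xi$ that is constant under $P$ takes the same constant value under $Q$. This covers every method whose scenarios lie in the affine hull of the support of $P$. The locations and probabilities are otherwise unrestricted. They may depend on $P$, $g$ and $\mathcal S$, and hence on the optimal solution itself.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

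### 1.2. Contributions and outline

Define

$$\Lambda(p,k)=\log\binom{p+k}{k},\qquad d=\min\{k\ge1:\Lambda(p,k)\ge\log n\},$$

so that $d$ is the first positive degree at which there are at least $n$ moments to match. Set

$$\rho(n,p)=\min\bigg\{1,\ \frac1d\sqrt{\frac{\Lambda(p,d^2)}{n}}\bigg\}. \tag{3}$$

Our main result is that $\rho(n,p)$ is the optimal worst-case gap whenever $n\le2^p$ and $p$ exceeds an absolute constant.

- Every problem (1) has an admissible scenario set of size $n$ all of whose solutions have gap $\lesssim\rho(n,p)$ (Proposition 2).
- There is a problem (1) for which every solution of every admissible scenario set of size $n$ has gap $\gtrsim\rho(n,p)$ (Proposition 5). Its cost is nonconvex and its feasible set is finite.

The following table evaluates (3) for large $n$. Constants in the first row depend on $\gamma$.

| Dimension | Optimal gap |
|---|---|
| $p\ge(\log n)^\gamma$, with $\gamma>2$ fixed | $\min\{1,\sqrt{\log p/n}\}$ |
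| $p\asymp(\log n/\log\log n)^2$ | $1/\sqrt n$ |
| $p=\lceil\log_2n\rceil$ | $\sqrt{\log\log n/(n\log n)}$ |

In particular, order $\delta^{-2}\log p$ scenarios are necessary in the worst case once $p\ge(\log(1/\delta))^\gamma$, even for a designer who has already solved the problem.

Section 2 collects tools. Section 3 proves the upper bound, and Section 4 constructs the hard distribution. Section 5 deduces lower bounds for $\ell_1$ and nuclear norm constraints. It also shows that $\rho(n,p)/d$ is the optimal uniform error in the objective for smooth convex costs.

### 1.3. Comparison to other scenario bounds

The closest lower bounds we know concern the uniform error $\sup_{\mathbb B}|F_P-F_Q|$ and follow from linear algebra. Take $g(u)=|u|$, let $P$ be uniform on $\{\pm1\}^p$, and suppose $n<p$. By the Garnaev–Gluskin theorem [7], some $x\in\mathbb B$ orthogonal to all the scenarios has $\|x\|_2\gtrsim\min\{1,\sqrt{\log(ep/n)/n}\}$. The error at this $x$ has at least the same order. For quadratic $g$, related bounds follow from results on approximate rank and dimension reduction [1,2,12].

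These arguments give nothing when $n\ge p$. They also do not show that a design tailored to $\mathcal S$ must return a poor solution. Our lower bound concerns the solution and remains sharp up to $n=2^p$.

Rujeerapaiboon et al. [17] establish limits of scenario reduction in Wasserstein distance, and Henrion and Römisch [8] formulate scenario generation as best approximation of the objective. For $g(u)=|u|$ on the Euclidean sphere, Matoušek [13] and Siegel [18] obtain optimal rates in fixed dimension, with constants that depend on the dimension. Karnin and Liberty [11] use discrepancy to improve on sampling for analytic functions of an inner product under Euclidean bounds. These results do not locate the dimension at which (2) becomes unimprovable.

Several of our tools are borrowed. The reweighting in Section 3 follows the discrepancy approach of [13,18]. We use Maurey's sampling argument [14] twice: once as in Bellec's bound on localized Gaussian widths [3], and once in the spirit of restricted isometry proofs [16]. Comparing the number of instances with the number of short descriptions is a familiar route to lower bounds [9,12]. The main new step is a construction for which this comparison loses no logarithmic factor and requires only the signs of Fourier coefficients.

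## 2. Entropy and Gaussian complexities

We use the inequalities of Hoeffding, McDiarmid and Sudakov–Fernique, as well as Gaussian concentration; see [4,19]. We also use two published results.

**Partial coloring** [15, Lemma 9]. There is an absolute $c_*>0$ with the following property. Let $H\subseteq\mathbb R^m$ be a subspace of codimension at most $c_*m$. Let $\mathcal K\subseteq H$ be closed, symmetric and convex, with standard Gaussian measure at least $e^{-c_*m}$ in $H$. Then some point of $\mathcal K\cap[-1,1]^m$ has at least $c_*m$ coordinates equal to $\pm1$.

**Rademacher minoration** [19, Chapter 6]. Let $t_1,\dots,t_M\in[-1,1]^m$ have pairwise Euclidean distances at least $\tau$. If $\sigma$ is uniform on $\{\pm1\}^m$, then

$$\mathbb E\max_j\sigma^{\mathsf T}t_j\gtrsim\min\{\tau\sqrt{\log M},\ \tau^2\}.$$

The function $\Lambda(p,k)=\sum_{j=1}^k\log(1+p/j)$ is symmetric and increasing in its arguments. For every positive integer $K$, it satisfies

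$$k\log(1+p/k)\le\Lambda(p,k)\le k\log\big(e(1+p/k)\big),\qquad \Lambda(p,Kk)\le K\Lambda(p,k). \tag{4}$$

Split the sum for $\Lambda(p,Kk)$ into $K$ consecutive groups of $k$ terms. Each term in group $i$ is at least $\log(1+p/(ik))\ge i^{-1}\log(1+p/k)$. With (4), this gives

$$\Lambda(p,Kk)\gtrsim(\log K)\,\Lambda(p,k)\qquad\text{if }k\le4p. \tag{5}$$

Finally, the first $p$ terms of the sum are each at least $\log2$. Thus $d\le\min\{p,1+\log_2n\}$ when $n\le2^p$.

**Proposition 1.** *Let $\xi_1,\dots,\xi_m\in[-1,1]^p$ and $a_1,\dots,a_m\in[-1,1]$. Let $r$ be 1-Lipschitz on $[-1,1]$ with $|r|\le1/d$. For i.i.d. standard Gaussians $G_i$, put $Z_x=\sum_iG_ia_ir(\xi_i^{\mathsf T}x)$. Then*

$$\mathbb E\sup_{x\in\mathbb B}|Z_x|\lesssim\frac{\sqrt{m\Lambda(p,d^2)}}{d}.$$

**Proof.** Write $\Lambda=\Lambda(p,d^2)$ and $\tau=\sqrt m/d$. Define $\|x\|^2=\sum_i(\xi_i^{\mathsf T}x)^2$ and $W_x=\sum_iG_i\xi_i^{\mathsf T}x$.

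Let $V$ be the set of averages of $d^2$ vectors from $\{0,\pm e_1,\dots,\pm e_p\}$. Then $\log|V|\le\Lambda(2p,d^2)\le2\Lambda$. By sampling these vectors independently, we can write any $z\in\mathbb B$ as the mean of a random $\bar z\in V$ with $\mathbb E\|\bar z-z\|^2\le\tau^2$. In particular, $V$ is a $\tau$-net of $\mathbb B$.

If also $\|z\|\le\tau$, then $\mathbb E\|\bar z\|\le\sqrt2\tau$, so

$$W_z=\mathbb E_{\bar z}W_{\bar z}\le\sqrt2\,\tau\max_{u\in V,\ \|u\|>0}\frac{|W_u|}{\|u\|}.$$

It follows that $\mathbb E\sup\{W_z:z\in\mathbb B,\ \|z\|\le\tau\}\lesssim\tau\sqrt\Lambda$.

For $u\in V$, define

$$Y_u=|Z_u|+\sup\{|Z_x-Z_u|:x\in\mathbb B,\ \|x-u\|\le\tau\}.$$

The variance of $Z_u$ is at most $\tau^2$, and the increments of $Z$ have variance at most those of $W$. Since $(x-u)/2\in\mathbb B$, Sudakov–Fernique gives $\mathbb EY_u\lesssim\tau\sqrt\Lambda$. Each $Y_u$ is a $2\tau$-Lipschitz function of $G$. Gaussian concentration therefore gives $\mathbb E\max_uY_u\lesssim\tau\sqrt\Lambda$. The claim follows because $\sup_x|Z_x|\le\max_uY_u$. □

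## 3. New upper bounds

We integrate a polynomial approximation of $g$ exactly and control the remainder with Proposition 1.

**Proposition 2.** *Suppose $1\le n\le2^p$. For every $P$ and $g$ as in (1), there is a scenario set $Q$ of size $n$, contained in the support of $P$, with*

$$\sup_{x\in\mathbb B}|F_P(x)-F_Q(x)|\lesssim\rho(n,p).$$

*Consequently, for every $\mathcal S$, every minimizer of $F_Q$ over $\mathcal S$ has gap $\lesssim\rho(n,p)$. If $g$ also has a 1-Lipschitz derivative on $[-1,1]$, both bounds improve to $\rho(n,p)/d$.*

**Proof.** The gap is at most twice the uniform error, so we bound the latter. Let $K=\max\{2,2/c_*\}$.

A single scenario in the support has error at most 2. This settles the case $n<K$, where $d\lesssim1$ and $\rho\gtrsim1$. It also settles the case $\rho=1$. Indeed, that case forces $d=1$, because $d\ge2$ implies $\Lambda(p,d^2)/d^2\le\Lambda(p,1)<\log n$.

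Otherwise, let $t\ge0$ be the largest integer with $\binom{p+t}{t}\le n/K$. The increments of $\Lambda(p,\cdot)$ are at least $\log 2$ up to degree $p$, and $d\le p$. Hence $d\le t+1+\lceil\log_2K\rceil\lesssim t+1$.

*Polynomial approximation.* Extend $g|_{[-1,1]}$ by constants to $[-2,2]$. Convolve the 2-Lipschitz function $\theta\mapsto g(2\cos\theta)$ with a Jackson kernel of degree at most $t$. This kernel is even and nonnegative, has integral one, and has first absolute moment $O(1/(t+1))$ [6].

The convolution equals $g_t(2\cos\theta)$ for a polynomial $g_t$ of degree at most $t$. It is 2-Lipschitz in $\theta$, and $|\sin\theta|\ge\sqrt3/2$ when $|2\cos\theta|\le1$. Thus $|g_t'|\le2$ and $|g-g_t|\lesssim1/(t+1)$ on $[-1,1]$. On this interval we obtain

$$g=g_t+\lambda r,\qquad r\text{ is 1-Lipschitz},\qquad |r|\le1/d, \tag{6}$$

with $\lambda\lesssim1$.

Suppose $g'$ is 1-Lipschitz and $t\ge1$. Approximate $g'$ in degree $t-1$ and integrate. The remainder is $O(1/t)$-Lipschitz. Approximating this remainder in degree $t$ gives (6) with $\lambda\lesssim1/d$. The same conclusion holds when $t=0$, since then $d\lesssim1$.

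*Removing scenarios.* At arbitrarily small cost, we may replace $P$ by a measure on a finite subset of its support. Suppose the current measure has $N>n$ atoms $\xi_i$ with weights $w_i$. Let $I$ index the $m=\lceil N/2\rceil$ lightest atoms. Their weights are at most $2/N$.

Let $H\subseteq\mathbb R^I$ consist of the vectors $v$ such that $\sum_{i\in I}v_iw_if(\xi_i)=0$ for all polynomials $f$ of degree at most $t$. Its codimension is at most $n/K\le c_*m$. Consider the seminorm

$$\Phi(v)=\sup_{x\in\mathbb B}\Big|\sum_{i\in I}v_iw_ir(\xi_i^{\mathsf T}x)\Big|.$$

By Proposition 1, its Gaussian mean on $\mathbb R^I$ is at most $M_N:=Cd^{-1}\sqrt{\Lambda(p,d^2)/N}$. By Jensen's inequality, its Gaussian mean on $H$ is no larger. The set $\{v\in H:\Phi(v)\le2M_N\}$ thus has Gaussian measure at least $1/2\ge e^{-c_*m}$.

Partial coloring gives a point $v\in[-1,1]^I$ in this set with at least $c_*m$ coordinates equal to $\pm1$. After possibly replacing $v$ by $-v$, at least half of these equal $-1$.

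Replace $w_i$ by $w_i(1+v_i)$ for $i\in I$. The weights remain nonnegative, and all moments through degree $t$ are preserved, including the total mass. At most $(1-c_*/4)N$ atoms remain. By (6), the objective changes uniformly by at most $2\lambda M_N$.

Repeat until at most $n$ atoms remain. The errors are dominated by a geometric series with sum $O(\lambda M_n)$. □

When is this better than (2)? Suppose $n\to\infty$ and $\log_2n\le p\le(\log n)^{2+o(1)}$. Then $d\ge\log n/\log(1+p)=(\log n)^{1-o(1)}$. By (4), $\Lambda(p,d^2)/d^2=o(\log p)$, and so

$$\rho(n,p)=o\big(\sqrt{\log p/n}\big).$$

## 4. New lower bounds

We construct a distribution that stores many bits in the signs of its large Fourier coefficients. We then show that a distribution with a sufficiently small fraction of the atoms cannot reproduce those signs with a margin.

Throughout this section, $q,D,N$ are positive integers satisfying the following condition, where $c_0<1/2$ is a sufficiently small absolute constant.

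**Assumption.** We have $\Lambda(q,D)\ge4\log N$ and $R:=\Lambda(q,D^2)\le c_0N$.

The assumption implies that $N\ge2$ and that $1$, $\log N$, $\log q$ and $\log D$ are all at most $R$.

### 4.1. A family of frequencies

We use two sets of frequencies. The first is a set $\mathcal A\subset\mathbb Z_{\ge0}^q$ of $N$ vectors with $\ell_1$ norm at most $D$ and with the Sidon property

$$\alpha_1+\alpha_2=\alpha_3+\alpha_4\quad\Longrightarrow\quad\{\alpha_1,\alpha_2\}=\{\alpha_3,\alpha_4\}.$$

It can be chosen greedily. There are at least $N^4$ candidates, and $s<N$ chosen vectors exclude at most $s^3+s^2$ of them.

For the second set, let $k=\min\{D^2,q\}$ and take $k$ disjoint blocks of $\lfloor q/k\rfloor$ coordinates. Consider the vectors supported on these blocks with exactly one nonzero entry per block, chosen from

$$k^{-1/2}\{\pm1,\dots,\pm\lceil D/\sqrt k\rceil\}.$$

They are words of length $k$ over an alphabet of size $Z=2\lfloor q/k\rfloor\lceil D/\sqrt k\rceil$. By (4), $k\log Z\asymp R$. The Gilbert–Varshamov bound gives a set $\mathcal Y$ of at least $Z^{ck}$ words with pairwise Hamming distances at least $k/4$. Hence, for distinct $y,y'\in\mathcal Y$,

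$$\log|\mathcal Y|\asymp R,\qquad\|y\|_1\le2D,\qquad\|y-y'\|_2\ge\tfrac12. \tag{7}$$

Let $\Theta=\{0,\pm\pi/2,\pi\}$. Given $h_i,\eta_i\in[-1,1]^q$ for $i\le N$, define for $v\in\mathbb C^N$

$$\psi_{\alpha,y}(i)=e^{\mathrm i(\pi\alpha^{\mathsf T}h_i+y^{\mathsf T}\eta_i)},\qquad T_{\alpha,y}(v)=\sum_{i=1}^Nv_i\psi_{\alpha,y}(i),$$

$$\Psi(v)=\frac1N\sum_{\alpha\in\mathcal A}\ \max_{y\in\mathcal Y,\,\theta\in\Theta}\operatorname{Re}\big(e^{\mathrm i\theta}T_{\alpha,y}(v)\big).$$

The maximum over $\mathcal Y$ makes $\Psi$ large on typical sign vectors. The average over $\mathcal A$ makes it insensitive to changing a small fraction of the signs.

**Proposition 3.** *If the assumption holds, there are absolute constants $c_1\in(0,1]$ and $C_1$, and a choice of the points $h_i,\eta_i$, such that*

$$\mathbb E\Psi(\sigma)\ge c_1\sqrt{RN} \tag{8}$$

*for $\sigma$ uniform on $\{\pm1\}^N$, and*

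$$\Psi(v)\le C_1\sqrt{RN}\,\|v\|_\infty\Big(\frac{|\operatorname{supp}v|}{N}\Big)^{1/4}\qquad\text{for all }v\in\mathbb C^N. \tag{9}$$

**Proof.** First draw the $\eta_i$ independently and uniformly from $[-1,1]^q$. Write $\operatorname{sinc}u=(\sin u)/u$, and recall that $|\operatorname{sinc}u|\le\exp(-c\min\{u^2,1\})$. For distinct $y,y'\in\mathcal Y$, (7) gives

$$\mathbb E\big|e^{\mathrm iy^{\mathsf T}\eta_i}-e^{\mathrm iy'^{\mathsf T}\eta_i}\big|^2=2-2\prod_{j=1}^q\operatorname{sinc}(y_j-y_j')\gtrsim1.$$

If $c_0$ is small enough, Hoeffding's inequality and a union bound let us fix the $\eta_i$ so that the vectors $(e^{\mathrm iy^{\mathsf T}\eta_i})_{i\le N}$ have pairwise distances $\gtrsim\sqrt N$.

For any $\alpha$ and any choice of the $h_i$, the vectors $\psi_{\alpha,y}$ have these same distances. View them as points of $[-1,1]^{2N}$. Rademacher minoration gives

$$\mathbb E\max_y\operatorname{Re}T_{\alpha,y}(\sigma)+\mathbb E\max_y\operatorname{Im}T_{\alpha,y}(\sigma)\gtrsim\sqrt{RN}.$$

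This proves (8), whatever the $h_i$ are.

Now draw the $h_i$ independently and uniformly from $[-1,1]^q$. A *selection* assigns a pair $(y_\alpha,\theta_\alpha)\in\mathcal Y\times\Theta$ to each $\alpha\in\mathcal A$. For a selection and a nonempty $J\subseteq\mathcal A$, put

$$f_J(i)=\frac1{|J|}\sum_{\alpha\in J}e^{\mathrm i\theta_\alpha}\psi_{\alpha,y_\alpha}(i).$$

Then $\Psi(v)$ is the maximum of $\operatorname{Re}\sum_iv_if_{\mathcal A}(i)$ over selections. For a large absolute constant $C_2$, set

$$\tau_j=C_2\sqrt{R/N}\,(N/j)^{3/4}.$$

We claim that, with positive probability, the $j$th largest value of $|f_{\mathcal A}(i)|$ is at most $\tau_j$ for every selection and every $j\le N$. Summing over $j\le|\operatorname{supp}v|$ then proves (9).

For $j\le R$ the claim holds because $\tau_j\ge1$. For $j>R$, let $\nu=\lceil j/R\rceil\le N$. Then

$$\nu\tau_j^2\ge C_2^2\sqrt{N/j}\ge8.$$

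Suppose some selection has $|f_{\mathcal A}(i)|>\tau_j$ at $j$ indices. A uniformly random $\nu$-element subset $J\subseteq\mathcal A$ satisfies $\mathbb E_J|f_J(i)-f_{\mathcal A}(i)|^2\le1/\nu$ for each $i$. By Chebyshev's inequality and averaging, some such $J$ has $|f_J(i)|>\tau_j/2$ at $\ell=\lceil j/2\rceil$ or more indices.

There are at most $(4N|\mathcal Y|)^\nu\le e^{Cj}$ choices of $J$ together with a selection on $J$. Fix one. The variables $f_J(i)$ are independent over $i$, and the Sidon property gives $\mathbb E|f_J(i)|^4\le2/\nu^2$. Therefore

$$\mathbb P\big(|f_J(i)|>\tau_j/2\big)\le\frac{32}{\nu^2\tau_j^4}\le\frac{32j}{C_2^4N}.$$

The probability that this happens at $\ell$ or more indices is at most

$$\binom N\ell\Big(\frac{32j}{C_2^4N}\Big)^\ell\le\Big(\frac{64e}{C_2^4}\Big)^{j/2}.$$

For large $C_2$ we have $\sum_{j\ge1}e^{Cj}(64e/C_2^4)^{j/2}<1$, which proves the claim. □

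Fix these points from now on. For an array $z=(z_{\alpha,y})$ of complex numbers, define

$$\Psi_z(v)=\frac1N\sum_{\alpha\in\mathcal A}\ \max_{\substack{y\in\mathcal Y,\ \theta\in\Theta\\ \operatorname{Re}(e^{\mathrm i\theta}z_{\alpha,y})\le0}}\Big[\operatorname{Re}\big(e^{\mathrm i\theta}T_{\alpha,y}(v)\big)\Big]_+.$$

This measures the size of the coefficients of $v$ whose signs $z$ predicts incorrectly. The next result says that one array can predict well for only an exponentially small fraction of sign vectors.

**Corollary 1.** *If the assumption holds, there is an absolute $c_2>0$ such that, for every $z$,*

$$\mathbb P\Big(\Psi_z(\sigma)\le\frac{c_1}{4}\sqrt{RN}\Big)\le e^{-c_2N}.$$

**Proof.** The function $\Psi_z$ is subadditive and bounded above by $\Psi$. For each $(\alpha,y,\theta)$, at least one of $\theta$ and $\theta+\pi$ (modulo $2\pi$) satisfies the restriction in its definition. Hence $\Psi(v)\le\Psi_z(v)+\Psi_z(-v)$, and (8) gives $\mathbb E\Psi_z(\sigma)\ge(c_1/2)\sqrt{RN}$.

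We may assume the event in the statement is nonempty. Let $\Delta(\sigma)$ be the Hamming distance from $\sigma$ to this event. By (9),

$$\Psi_z(\sigma)\le\sqrt{RN}\Big(\frac{c_1}4+2C_1\big(\Delta(\sigma)/N\big)^{1/4}\Big).$$

Taking expectations and applying Jensen's inequality gives $\mathbb E\Delta\ge(c_1/(8C_1))^4N$. McDiarmid's inequality now yields $\mathbb P(\Delta=0)\le\exp(-2(\mathbb E\Delta)^2/N)\le e^{-c_2N}$. □

### 4.2. A distribution that cannot be compressed

Write $\widehat P(m)=\int e^{\mathrm im^{\mathsf T}\xi}\,dP(\xi)$, and set $a=(c_1/16)\sqrt{R/N}$.

**Proposition 4.** *There is an absolute $A_0$ with the following property. Suppose the assumption holds and $N=An$ for integers $A\ge A_0$ and $n\ge1$. Then there are a distribution $P$ on $[-1,1]^{3q}$ and a finite set $\mathcal M\subset\{m:\|m\|_1\le12D\}$ such that, for every probability measure $Q$ on $\mathbb R^{3q}$ with at most $n$ atoms, some $m\in\mathcal M$ and $\theta\in\Theta$ satisfy*

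$$\operatorname{Re}\big(e^{\mathrm i\theta}\widehat P(m)\big)\ge2a\qquad\text{and}\qquad\operatorname{Re}\big(e^{\mathrm i\theta}\widehat Q(m)\big)<a. \tag{10}$$

**Proof.** *Storing bits.* Fix an even absolute constant $B\ge2$ with $C_1\pi/(B-1)\le c_1/8$. Let $L=1+\lfloor\log_BD\rfloor\asymp\log2D$.

Let $b=(b_{ijl})$ be an array of bits, indexed by $i\le N$, $j\le q$ and $0\le l<L$. Define $\zeta_i\in[0,1]^q$ by

$$\zeta_{ij}=\frac12\sum_{l=0}^{L-1}b_{ijl}B^{-l}.$$

Let $P_b$ give mass $1/N$ to each point $(h_i,\eta_i,\zeta_i)$. Take

$$\mathcal M=\{(\pi\alpha,\ y,\ 2\pi B^le_j):\alpha\in\mathcal A,\ y\in\mathcal Y,\ j\le q,\ 0\le l<L\}.$$

Each $m\in\mathcal M$ has $\|m\|_1\le(3\pi+2)D\le12D$, and $\log|\mathcal M|\lesssim R$.

Put $u_i^{jl}=\exp(2\pi\mathrm iB^l\zeta_{ij})$ and $\sigma_i^{jl}=(-1)^{b_{ijl}}$. The digits before position $l$ contribute multiples of $2\pi$ to the phase of $u_i^{jl}$, and those after it contribute at most $\pi/(B-1)$. Thus

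$$N\widehat P_b(\pi\alpha,y,2\pi B^le_j)=T_{\alpha,y}(u^{jl}),\qquad\|u^{jl}-\sigma^{jl}\|_\infty\le\frac\pi{B-1}. \tag{11}$$

Say that $z\in\mathbb C^{\mathcal M}$ *fits* $b$ if, for all $m\in\mathcal M$ and $\theta\in\Theta$,

$$\operatorname{Re}\big(e^{\mathrm i\theta}\widehat P_b(m)\big)\ge2a\quad\Longrightarrow\quad\operatorname{Re}(e^{\mathrm i\theta}z_m)>0.$$

Let $z^{jl}$ be the subarray of $z$ with the given $j,l$. If $z$ fits $b$, then (11) gives $\Psi_{z^{jl}}(u^{jl})\le2aN=(c_1/8)\sqrt{RN}$. By (9) and the choice of $B$, it follows that

$$\Psi_{z^{jl}}(\sigma^{jl})\le\frac{c_1}4\sqrt{RN}\qquad\text{for all }j,l.$$

For uniformly random $b$, the $qL$ sign vectors $\sigma^{jl}$ are independent. Corollary 1 therefore shows that every fixed $z$ satisfies

$$\mathbb P_b(z\text{ fits }b)\le e^{-c_2NqL}. \tag{12}$$

*Describing scenario sets.* Suppose no $P_b$ has the required property. Then each $b$ has a measure $Q_b$ with at most $n$ atoms for which (10) never holds. Consequently, every $z$ with $\max_m|z_m-\widehat Q_b(m)|<a$ fits $b$.

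Split each atom of weight $w$ into $\lceil nw\rceil$ equal parts, and add atoms of weight zero if necessary. This represents $Q_b$ by $2n$ pairs $(w_i,\xi_i)$ with $0\le w_i\le1/n$.

The entries of frequencies in $\mathcal M$ are integer multiples of $\pi$ in the first and third blocks, and of $k^{-1/2}$ in the second. Since $k\le D^2$, periodicity lets us take $\xi_i\in[-4D,4D]^{3q}$ without changing $\widehat Q_b$ on $\mathcal M$.

Let $0<s\le1/24$. Independently perturb every weight by a uniform variable on $[-s/n,s/n]$, and every coordinate of every atom by a uniform variable on $[-s/D,s/D]$. The result $\omega=(w_i',\xi_i')_{i\le2n}$ is uniform on a box contained in

$$\Omega=\big([-1/n,2/n]\times[-5D,5D]^{3q}\big)^{2n}.$$

The number $\varphi(m)=\mathbb E\,e^{\mathrm im^{\mathsf T}(\xi_i'-\xi_i)}$ does not depend on $i$ or $b$. Since $|m^{\mathsf T}(\xi_i'-\xi_i)|\le12s$, it satisfies $|\varphi(m)-1|\le12s\le1/2$. Define a map on all of $\Omega$, also independent of $b$, by

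$$z_m(\omega)=\frac1{\varphi(m)}\sum_{i=1}^{2n}w_i'e^{\mathrm im^{\mathsf T}\xi_i'}.$$

Under the perturbation, $z_m(\omega)-\widehat Q_b(m)$ is a sum of $2n$ independent centered variables, each of modulus at most $50s/n$. Hoeffding's inequality and a union bound show that, with probability at least $1/2$,

$$\max_{m\in\mathcal M}|z_m(\omega)-\widehat Q_b(m)|\le Cs\sqrt{R/n}.$$

Choose $s=c_3/\sqrt A$, with $c_3$ a small absolute constant, so that the right side is less than $a$. Then, for every $b$, the set of $\omega$ for which $z(\omega)$ fits $b$ has relative volume in $\Omega$ at least

$$\frac12\Big(\frac{2s}3\Big)^{2n}\Big(\frac s{5D^2}\Big)^{6qn}\ge\exp(-CnqL\log2A).$$

Average this bound over $b$ and compare it with (12), using Fubini's theorem. We obtain $c_2A\le C\log2A$, which is false for all sufficiently large $A$. □

## 5. Bounds for problems

### 5.1. Budget constraints

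The one-sided form of (10) allows us to fix the feasible set before the scenarios are chosen.

**Proposition 5.** *There is an absolute $p_0$ such that the following holds for $p\ge p_0$ and $1\le n\le2^p$. There is a problem (1), with $g$ globally 1-Lipschitz and $\mathcal S$ finite, for which every admissible scenario set $Q$ of size $n$ and every $\hat x\in\arg\min_{\mathcal S}F_Q$ satisfy*

$$F_P(\hat x)-\min_{x\in\mathcal S}F_P(x)\gtrsim\rho(n,p).$$

**Proof.** *Parameters.* Let $A\ge\max\{A_0,20\}$ be an absolute integer to be fixed below, and set $p_0=A$.

We may assume $p\le A2^n$. Indeed, $\rho(n,A2^n)\gtrsim1$, so larger dimensions are handled by padding that instance with zeros.

Set $q=\lfloor(p-1)/3\rfloor$ and $N=An$. Then $d\le p\le4q$, and (4) gives

$$\log N\le\log p+\log n\le2\Lambda(p,d)\le8\Lambda(q,d).$$

By (5), there is an absolute integer $K$, independent of $A$, such that $D=Kd$ satisfies $\Lambda(q,D)\ge4\log N$. By (4), the quantity $R=\Lambda(q,D^2)$ satisfies

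$$\tfrac14\Lambda(p,d^2)\le R\le K^2\Lambda(p,d^2).$$

If $d=1$, then $\Lambda(p,d^2)=\log(1+p)\le Cn\log A$. If $d\ge2$, then

$$\Lambda(p,d^2)\le2d\,\Lambda(p,d-1)\le2(1+\log_2n)\log n\le Cn.$$

The constants $C$ here do not depend on $A$. We can therefore fix $A$ so large that $R\le c_0N$. The assumption of Section 4 now holds.

*The instance.* Let $P_0$ be the distribution from Proposition 4. Let $P$ be the law of $(1,\xi,0)\in[-1,1]^p$ with $\xi\sim P_0$, where the final block of zeros may be empty. Put

$$\varepsilon=\frac1{20D},\qquad g(u)=\varepsilon\cos(u/\varepsilon),\qquad x_{\theta,m}=\varepsilon(\theta,m,0).$$

We have $x_{\theta,m}\in\mathbb B$ whenever $|\theta|\le2\pi$ and $\|m\|_1\le12D$.

Let $Q$ be admissible, and let $Q_0$ be its marginal on coordinates $2,\dots,3q+1$. Its first coordinate equals one, so

$$F_Q(x_{\theta,m})=\varepsilon\operatorname{Re}\big(e^{\mathrm i\theta}\widehat Q_0(m)\big).$$

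The same formula holds for $P$ and $P_0$. In particular, the decision $x^\circ=x_{\arccos a,\,0}$ has cost exactly $\varepsilon a$ under both $P$ and $Q$. Define

$$\mathcal S=\{x^\circ\}\cup\{x_{\theta,m}:\theta\in\Theta,\ m\in\mathcal M,\ F_P(x_{\theta,m})\ge2\varepsilon a\}.$$

This set does not depend on $Q$. Its true optimum is $x^\circ$, and all its other points have gap at least $\varepsilon a$.

If $Q$ has size $n$, then (10) supplies a point of $\mathcal S$ at which $F_Q<\varepsilon a$. Thus $x^\circ$ does not minimize $F_Q$, and every minimizer has gap at least

$$\varepsilon a\asymp\frac1d\sqrt{\frac{\Lambda(p,d^2)}n}\ge\rho(n,p).\qquad\square$$

The next result restates this as a bound on the number of scenarios.

**Corollary 2.** *There is an absolute $\delta_0>0$, and for each $\gamma>2$ a constant $c_\gamma>0$, with the following property. If $0<\delta\le\delta_0$ and $p\ge\max\{p_0,(\log(1/\delta))^\gamma\}$, then for some problem (1), any admissible scenario set that has a solution with gap at most $\delta$ must have size*

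$$n>c_\gamma\,\frac{\log p}{\delta^2}.$$

**Proof.** We may assume $\delta_0\le1/e$, $\gamma\le3$ and $c_\gamma\le1$. Let $n=\lfloor c_\gamma\delta^{-2}\log p\rfloor$. There is nothing to prove if $n=0$.

Otherwise $\log n\le3p^{1/\gamma}$, so $n\le2^p$ and $d\lesssim p^{1/\gamma}$. By (4),

$$\Lambda(p,d^2)/d^2\ge\log(1+p/d^2)\gtrsim(1-2/\gamma)\log p.$$

Hence $\rho(n,p)\gtrsim\min\{1,\delta\sqrt{(1-2/\gamma)/c_\gamma}\}$. For small enough $c_\gamma$ and $\delta_0$, the gap in Proposition 5 exceeds $\delta$. □

### 5.2. Smooth convex costs

For smooth convex costs, the same distribution gives the optimal error in approximating the objective.

**Proposition 6.** *Let $\mathcal G$ be the set of convex functions $g:\mathbb R\to\mathbb R$ whose derivative is 1-Lipschitz and satisfies $|g'|\le1$ on $[-1,1]$. For $p\ge p_0$ and $1\le n\le2^p$,*

$$\sup_{P,\ g\in\mathcal G}\ \inf_Q\ \sup_{x\in\mathbb B}|F_P(x)-F_Q(x)|\asymp\frac{\rho(n,p)}d,$$

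*where $P$ ranges over distributions on $[-1,1]^p$ and $Q$ over admissible scenario sets of size $n$.*

**Proof.** Proposition 2 gives the upper bound. For the lower bound, keep $P$, $a$ and $\varepsilon$ from the proof of Proposition 5. The padding step remains valid because $d=1$ when $p\ge A2^n$. Take

$$g(u)=\frac{u^2}4+\frac{\varepsilon^2}2\cos(u/\varepsilon),$$

which belongs to $\mathcal G$.

Given $Q$, choose $m,\theta$ satisfying (10) for $P_0,Q_0$, and let $E(\vartheta)=F_P(x_{\vartheta,m})-F_Q(x_{\vartheta,m})$. The terms quadratic in $\vartheta$ cancel. Hence $E$ is an affine function of $\vartheta$ plus

$$\frac{\varepsilon^2}2\operatorname{Re}\Big(e^{\mathrm i\vartheta}\big(\widehat P_0(m)-\widehat Q_0(m)\big)\Big).$$

It follows that $2E(\theta)-E(\theta-\pi)-E(\theta+\pi)>2\varepsilon^2a$. All three decisions lie in $\mathbb B$, and at one of them $|E|\ge\varepsilon^2a/2\gtrsim\rho(n,p)/d$. □

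If $p\ge n^\beta$ for a fixed $\beta>0$, then $d$ is bounded in terms of $\beta$. In that range, smoothness and convexity do not improve the order of the best uniform error.

### 5.3. Matrix optimization

Bugg and Aswani [5, Proposition 6] also consider costs $g(\operatorname{tr}(\xi^{\mathsf T}X))$, where $X\in\mathbb R^{p_1\times p_2}$ has nuclear norm at most one and $\xi$ has spectral norm at most one. They obtain a sample bound of order $\delta^{-2}\log\min\{p_1,p_2\}$.

**Corollary 3.** *Corollary 2 holds for these matrix problems with $p=\min\{p_1,p_2\}$, where admissibility is understood entrywise.*

**Proof.** Embed the data and decisions of the hard instance as diagonal matrices. Their spectral and nuclear norms become the $\ell_\infty$ and $\ell_1$ norms. At a diagonal decision, the cost depends only on the diagonal of the scenario. The diagonals of an admissible matrix scenario set form an admissible vector scenario set, so Corollary 2 applies. □

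Thus both sample bounds of [5] discussed here have optimal order among all admissible scenario methods in the range of Corollary 2. Our results do not determine the rate for $n>2^p$, or the optimal solution gap when $g$ or $\mathcal S$ is required to be convex. We also make no claim about the running time of the construction in Proposition 2.

## References

[1] N. Alon, Perturbed identity matrices have high rank: Proof and applications, Combin. Probab. Comput. 18 (2009) 3–15.

[2] N. Alon, B. Klartag, Optimal compression of approximate inner products and dimension reduction, in: FOCS, 2017.

[3] P.C. Bellec, Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation, Bernoulli 25 (2019).

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.

[5] C. Bugg, A. Aswani, Logarithmic sample bounds for Sample Average Approximation with capacity- or budget-constraints, Oper. Res. Lett. 49 (2021) 231–238.

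[6] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, 1993.

[7] A.Yu. Garnaev, E.D. Gluskin, The widths of a Euclidean ball, Dokl. Akad. Nauk SSSR 277 (1984) 1048–1052.

[8] R. Henrion, W. Römisch, Problem-based optimal scenario generation and reduction in stochastic programming, Math. Program. 191 (2022) 183–205.

[9] A. Hinrichs, Covering numbers, Vapnik–Červonenkis classes and bounds for the star-discrepancy, J. Complexity 20 (2004) 477–483.

[10] K. Høyland, S.W. Wallace, Generating scenario trees for multistage decision problems, Manage. Sci. 47 (2001) 295–307.

[11] Z. Karnin, E. Liberty, Discrepancy, coresets, and sketches in machine learning, in: COLT, 2019.

[12] K.G. Larsen, J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, in: FOCS, 2017.

[13] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Math. 177 (1996) 55–73.

[14] G. Pisier, Remarques sur un résultat non publié de B. Maurey, in: Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

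[15] T. Rothvoss, Constructive discrepancy minimization for convex sets, SIAM J. Comput. 46 (2017) 224–234. Numbering as in arXiv:1404.0339.

[16] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Comm. Pure Appl. Math. 61 (2008) 1025–1045.

[17] N. Rujeerapaiboon, K. Schindler, D. Kuhn, W. Wiesemann, Scenario reduction revisited: Fundamental limits and guarantees, Math. Program. 191 (2022) 207–242.

[18] J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, 2023, arXiv:2307.15285.

[19] M. Talagrand, Upper and Lower Bounds for Stochastic Processes, second ed., Springer, 2021.
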